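# An Exact Repulsion Factor for Hybrid Kernel SVGD with Hypersingular Riesz Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid kernel Stein variational gradient descent (h-SVGD) can counter variance collapse by multiplying the repulsive kernel by a factor $c$. In the usual mean field limit only $c=1$ is consistent, so the factor has been regarded as a source of bias. We show that for the Riesz kernel $|x-y|^{-s}$ with $s>d$ it is instead what removes the bias. Suppose each particle gives its own score $a\ge0$ times the total weight of the others. Then the consistent factor is
$$c=\frac{2(1+a)d^2}{s(s+d)}$$
for every positive $C^2$ target on the $d$-dimensional torus. Any other factor yields an explicit tempering of the target. The last iterate converges from every initial configuration, exponentially in time, up to a Wasserstein error polynomially small in the number of particles. For $d=1$ we prove this for the unmodified continuous time dynamics started from distinct points. For general $d$ we prove it for h-SVGD with polynomially small steps and an added deterministic relaxation step. This step never evaluates the target, and after a bounded initial time it moves the particles by a vanishing mean distance per unit time. A topological argument shows that for $d\ge2$ no continuous, permutation equivariant method has such a guarantee. The dimension is fixed throughout.

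## 1 Introduction

Stein variational gradient descent (SVGD) (Liu & Wang, 2016) approximates a density $p\propto e^{-V}$ with $N$ interacting particles. A driving term averages the scores of the particles through a kernel, and a repulsive term uses the gradient of the same kernel. The hybrid variant of D'Angelo et al. (2021) allows two kernels, $k_1$ and $k_2$.

The manuscript *Hybrid Kernel Stein Variational Gradient Descent*, cited here as [HK], proposes $k_2=f(d)k_1$ as a remedy for variance collapse. It tests $f(d)=\sqrt d$ and $f(d)=\log d$ and leaves the choice open. We ask whether there is a setting in which some factor other than one is exactly right for all targets.

For a fixed smooth kernel there is not. If $k_2=ck_1$, the density proportional to $p^{1/c}$ is a mean field fixed point. In particular, the descent lemma of [HK] cannot hold as stated, and we use none of its results.

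The answer changes when a particle interacts mainly with a bounded number of neighbours, however large $N$ is. This happens for $|x-y|^{-s}$ with $s>d$, a kernel that has no bandwidth.

The reason can be seen from a formal calculation. Well arranged particles of density $\sigma$ have interaction energy density $\kappa\sigma^m$, where $m=1+s/d$. The driving force is proportional to this energy density. The repulsion is minus the gradient of the pressure, which is $(m-1)/2$ times the energy density. With the self-weight $a$ of the abstract, the forces balance when
$$c\,\frac{m-1}{2}\,\nabla(\kappa\sigma^m)+(1+a)\,\kappa\sigma^m\nabla V=0.$$
The constant $\kappa$ depends on the microscopic arrangement, and its optimal value is unknown in most dimensions. It cancels from this equation. We obtain $\sigma=p$ when $c=2(1+a)/(m(m-1))$. The familiar rule $c=1$ corresponds to a quadratic energy, $m=2$, with negligible self-weight.

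This paper makes the calculation rigorous for finite $N$, uniformly in time.

### 1.1 Previous work

Variance collapse was analysed by Zhuo et al. (2018) and Ba et al. (2022). MacDonald et al. (2025) showed that h-SVGD misses the target in the mean field limit, although it improves variance estimates in experiments.

Finite particle rates for smooth kernels are due to Shi & Mackey (2023) and Banerjee et al. (2025). Balasubramanian et al. (2026) prove long time estimates for time averages, and for special finite rank kernels without averaging. Teolis & de Hoop (2026b) obtain last iterate consistency with a matrix kernel built from the spectrum of the target's Langevin generator.

Chizat et al. (2026) study mean field SVGD with locally integrable Riesz kernels. Teolis & de Hoop (2026a) remove the self-interaction and prove time averaged consistency for kernels less singular than the Coulomb kernel. Carrillo et al. (2026) let the bandwidth of the mean field equation vanish and obtain a local equation with quadratic mobility, as anticipated by Lu et al. (2019). In all these regimes the correct factor is $c=1$.

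Minimisers of hypersingular Riesz energies are treated by Hardin & Saff (2005) and Borodachov et al. (2019), whose tiling argument we adapt. Energies weighted by values of $p$ have been used for sampling (Joseph et al., 2015; Li et al., 2023). The system studied here is driven by scores and is not defined as the gradient flow of an energy.

For purely repulsive hypersingular dynamics, Hardin et al. (2021) treat particles on a curve, and McSwiggen & Serfaty (2026) derive the porous medium equation in one dimension. The latter point out that their proof relies on identifying the local energy, which is generally unknown in higher dimensions.

We also use three classical ideas: the stress tensor of Irving & Kirkwood (1950), the monotonicity of porous medium equations in $H^{-1}$ (Brézis, 1971), and remeshing in particle methods (Cottet & Koumoutsakos, 2000).

### 1.2 Contributions and outline

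For positive $C^2$ targets on the torus and Riesz kernels with $s>d$, we contribute the following.

- We identify the unique consistent repulsion factor and the limit for every other factor. To our knowledge this is the first setting in which h-SVGD is proved consistent while SVGD, implemented in the same way, is not.
- We prove a finite particle descent lemma and a last iterate convergence rate in every fixed dimension, for small steps combined with a relaxation step. The relaxation learns a local pattern from the particles, so it needs no energy minimiser.
- We prove that no relaxation is needed in continuous time when $d=1$. For $d\ge2$, convergence uniform over initial configurations is impossible for continuous equivariant methods.

Section 2 gives background and Section 3 defines the algorithm. Section 4 states the results, and Section 5 applies them to variance collapse. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

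## 2 Background

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $\beta>0$, let $p_\beta$ be the probability density proportional to $e^{-\beta V}$, so that $p=p_1$. A configuration $X=(x_1,\dots,x_N)$ has empirical measure $\mu=\frac1N\sum_i\delta_{x_i}$. We write $W_1$ for the Wasserstein distance and $\|\cdot\|_t$ for the $L^t$ norm. Fix $s>d$ and put
$$m=1+s/d>2,\qquad h=N^{-1/d}.$$

### 2.2 Riesz kernels

The periodic Riesz kernel, scaled to be of order one at distance $h$, is
$$k(x,y)=h^s\sum_{n\in\mathbb Z^d}|x-y+n|^{-s}.$$
Define the potential of particle $i$, the energy, and its scaled gradient by
$$e_i=\sum_{j\ne i}k(x_i,x_j),\qquad E=\frac1N\sum_ie_i,\qquad g_i=\sum_{j\neq i}\nabla_{x_i}k(x_i,x_j)=\frac N2\nabla_{x_i}E.$$

## 3 Hybrid Kernel SVGD with Riesz Kernels

Take $k_1=k$ and $k_2=ck$ off the diagonal, where $c>0$. The infinite self-weight $k_1(x_i,x_i)$ is replaced by $ae_i$, where $a\ge0$. The h-SVGD direction, up to a factor absorbed in the step size, is
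$$\phi_i(X)=F_i-cg_i,\qquad F_i=-\sum_{j\ne i}k(x_i,x_j)\nabla V(x_j)-ae_i\nabla V(x_i).\tag{1}$$
Vanilla SVGD is the case $c=1$. The choice $a=0$ removes the self-interaction, as in Teolis & de Hoop (2026a). The choice $a=1$ gives a particle's own score the same weight as all the others together. This is the balance that motivates the median bandwidth of Liu & Wang (2016).

The relaxation step uses a small exponent $\theta>0$ and the parameters
$$\Lambda=N^\theta,\qquad q=\lfloor N^{1/(4d)}\rfloor,\qquad \tau=q^{-(m-2)/(2s+2)}.$$
Note that $h\le q^{-4}$ and $\tau\ge q^{-1/2}$.

Partition the torus into *coarse cubes* $Q$ of side $q^{-1}$, and subdivide these into *fine cubes* $w$ of side $q^{-3}$. Let $\rho$ and $\tilde\rho$ be the corresponding histograms, with values $\rho_Q=\mu(Q)/|Q|$ and $\rho_w=\mu(w)/|w|$. For a particle in $w$, put
$$e_i^w=h^s\sum_{j\ne i,\ x_j\in w}|x_i-x_j|^{-s},\qquad E_w=\frac1N\sum_{x_i\in w}e_i^w.$$

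**Patterns.** Let $\mathcal A$ consist of $I$ and the matrices $I\pm2^{-j}B$. Here $1\le j\le\log_2q$, and $B$ ranges over the symmetric parts of the $d^2$ matrix units. A *pattern* is a pair $(A,Y)$, where $A\in\mathcal A$ and $Y\subset[0,1)^d$ is a finite set of at least $\sqrt q$ points. Its *cost* is
$$S(A,Y)=(\det A)^{s/d}\,|Y|^{-m}\sum_{y\ne y'\in Y}|A(y-y')|^{-s}.$$
The algorithm stores one pattern, whose cost we call $\kappa$. Initially $A=I$ and $Y$ is the regular grid with $q^d$ points.

**Candidates.** Rescale the particles of a fine cube $w$ to a set $Y\subset[0,1)^d$. Obtain $Y'$ from $Y$ by omitting the particles with $e_i^w>m\kappa\rho_w^{m-1}$. The *candidates* from $w$ are the pairs $(A,Y)$ for $A\in\mathcal A$ and the pair $(I,Y')$, whenever these have at least $\sqrt q$ points.

**Refilling.** The stored pattern defines the periodic set $\Gamma=A((1-\tau)Y+\mathbb Z^d)$, with cells $A([0,1)^d+n)$. For each coarse cube $Q$, dilate $\Gamma$ and its cells so that there are $N(\rho_Q+\tau)(1-2\tau)^{-d}$ points per unit volume. Keep the cells contained in the concentric cube $(1-\tau)Q$. The *refill* moves the particles of each $Q$ to distinct points of these cells. Lemma B.2 shows that there are enough points.

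---

**Algorithm 1** Relaxation

Apply the first available move below, and repeat until none is available. Ties are broken in any fixed way.

1. If $\max_ie_i>\Lambda$, take a maximising $i$. Move $x_i$ to the point $y$ that minimises $\sum_{j\ne i}k(y,x_j)$ on the regular grid of spacing $1/\lceil2/h\rceil$.
2. If a candidate has cost at most $\kappa-\tau$, make it the stored pattern.
3. If the refill lowers $E$ by at least $\tau$, perform it.

---

**Algorithm 2** Relaxed h-SVGD

**Input:** any $N$ points of $\mathbb T^d$ and a step size $\epsilon$.

Relax the input to obtain $X_0$. For $\ell=0,1,\dots$, relax $X_\ell+\epsilon\phi(X_\ell)$ to obtain $X_{\ell+1}$. The stored pattern is retained between iterations.

---

Algorithm 1 does not depend on $V$, $a$ or $c$. We call its outputs *relaxed*.

## 4 Theoretical Properties

### 4.1 Definitions and assumptions

We make two assumptions throughout.

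**(A)** $V\in C^2(\mathbb T^d)$.

**(B)** The parameters $d\ge1$, $s>d$, $a\ge0$ and $c>0$ are fixed.

Define
$$f=\frac{2(1+a)d^2}{s(s+d)},\qquad \beta=\frac fc,\qquad \pi=p_\beta.\tag{2}$$

Constants $C,\lambda,t_0>0$ depend only on $d,s,a,c,V$, and $C$ may change between occurrences. The symbol $\omega$ denotes a nonnegative quantity bounded by $C\Lambda^{\gamma'}q^{-\gamma}$, where $\gamma'\geq0$ and $\gamma\in(0,1]$ depend only on $d$ and $s$. This class is closed under sums, positive powers, and multiplication by powers of $\Lambda$.

Only finitely many such quantities occur. Hence there is $\theta_0(d,s)>0$ such that all of them are at most $C/\Lambda$ when $\theta\le\theta_0$. We fix $\theta\in(0,\theta_0]$ and take $N\ge N_0(d,s,a,c,V,\theta)$. We may also assume $\Lambda\le\sqrt q$.

Let $\chi$ be a fixed smooth, even probability density on the unit ball, rescaled to radius $r=q^{-2}$. Write $\sigma=\mu*\chi$.

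**Definition.** A configuration is *tight*, with constant $\kappa\in[1/C,C]$, if the following hold.

**(T1)** $e_i\le\Lambda$ for all $i$.

**(T2)** For every fine cube $w$ and every $A\in\mathcal A$,
$$(\det A)^{s/d}\,\frac{h^s}{N}\sum_{i\ne j,\ x_i,x_j\in w}|A(x_i-x_j)|^{-s}\ge|w|(\kappa\rho_w^m-\omega).$$

**(T3)** $E\le\kappa\int\rho^m+\omega$.

The constant $\kappa$ need not be optimal. What matters is that the same constant appears in (T2) and (T3).

### 4.2 The update direction

**Proposition 4.1.** *Every relaxed configuration is tight, with $\kappa$ the cost of the stored pattern. For every tight configuration and every $\psi\in H^2(\mathbb T^d)$,*
$$\left|\frac1N\sum_i\nabla(\psi*\chi)(x_i)\cdot\phi_i-\kappa\int\sigma^m\Big(\frac{cs}{2d}\Delta\psi-(1+a)\nabla V\cdot\nabla\psi\Big)\right|\le\omega\|\psi\|_{H^2}.\tag{3}$$

Since $1+a=\frac{cs}{2d}m\beta$, the integral in (3) is the weak form of
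$$\partial_t\sigma=\frac{\kappa csm}{2d}\,\nabla\cdot\Big(\sigma^m\nabla\log\frac{\sigma}{p_\beta}\Big).$$
The stored pattern therefore affects the speed of the dynamics but not their equilibrium.

### 4.3 Large time asymptotics

Let $\psi_X$ be the mean zero solution of $-\nabla\cdot(\pi^m\nabla\psi_X)=\sigma-\pi$. Define
$$\Phi(X)=\frac12\int\pi^m|\nabla\psi_X|^2,\qquad D(X)=\|\sigma-\pi\|_2^2+\|\sigma-\pi\|_{m+1}^{m+1},\qquad \xi=\Lambda^{-1/(2s)}.$$

**Theorem 4.2 (descent lemma).** *Let $0<\epsilon\le N^{-5}$. For a sufficiently large constant $C_1$, put $\alpha=C_1\xi\Lambda^{d/s-1}$ and $\Psi=\Phi+\alpha E$. The iterates of Algorithm 2 satisfy*
$$\Psi(X_{\ell+1})-\Psi(X_\ell)\le-\epsilon\big(C^{-1}D(X_\ell)-C\xi\big).$$

Our main result follows from this inequality. Let $\mu_\ell$ be the empirical measure of $X_\ell$. Let $R_\ell$ be the total distance moved by the particles during the relaxation that produces $X_{\ell+1}$, divided by $N$.

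**Theorem 4.3.** *Assume (A) and (B), and let $0<\theta\le\theta_0$, $N\ge N_0$ and $0<\epsilon\le N^{-5}$. For every input to Algorithm 2 and every $\ell\ge0$,*
$$W_1(\mu_\ell,\,p_{f/c})\le C\big(e^{-\lambda\epsilon\ell}+N^{-\theta/(4s)}\big).\tag{4}$$
*If $\epsilon\ell\ge t_0$, then, with sums over $\ell\le j<\ell+1/\epsilon$,*
$$\epsilon\sum_j\mathrm{KL}(\mu_j*\chi\,\|\,p_{f/c})\le C\big(e^{-2\lambda\epsilon\ell}+N^{-\theta/(2s)}\big),\qquad \sum_jR_j\le CN^{-\theta/(2s)}.\tag{5}$$

The second bound in (5) says that after time $t_0$ the relaxation transports a vanishing amount of mass per unit time.

**Remark 1 (cost).** For fixed $d$, computing (1) and checking the three moves take $O(N^2)$ pair evaluations. An Euler step raises $E$ by at most $C\epsilon\Lambda^2$, by the proof of Theorem 4.2. Lemma B.3 then bounds the number of moves up to time $T$ by $CN\Lambda^2(1+T)$. The amortised cost of an iteration is therefore $O(N^2)$ pair evaluations, as for SVGD. The admissible step size is very small, and we have not optimised it or $\theta_0$.

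### 4.4 The unmodified dynamics in one dimension

**Theorem 4.4.** *Assume (A) and (B) with $d=1$. From any $N\ge2$ distinct points, the equation $\dot X=\phi(X)$ has a global solution. There is $\gamma=\gamma(s)>0$ such that, for all $t\ge0$,*
$$W_1(\mu_t,\,p_{f/c})\le C\big(e^{-\lambda t}+N^{-\gamma}\big),\qquad f=\frac{2(1+a)}{s(s+1)}.$$

Thus, in one dimension, the factor (2) is a property of the update (1) alone.

### 4.5 An obstruction in higher dimensions

Let $\mathrm{Conf}_N$ be the space of $N$-tuples of distinct points of $\mathbb T^d$. The next result is a direct consequence of a Borsuk–Ulam type theorem (Blagojević & Ziegler, 2014; Karasev et al., 2014).

**Proposition 4.5.** *Let $d\ge2$ and let $N$ be a prime power. Let $T:\mathrm{Conf}_N\to(\mathbb T^d)^N$ be continuous and commute with permutations of the particles. For every continuous $u:\mathbb T^d\to\mathbb R$ there is an $X$ such that $u$ has zero empirical variance on $T(X)$. Consequently $\sup_XW_1(\mu_{T(X)},\pi)$ is bounded below by a positive constant independent of $N$ and $T$.*

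This covers the time $t$ map of any globally defined, continuous, equivariant particle flow, whatever its kernels. A method satisfying (4) for $d\ge2$ must therefore be discontinuous or distinguish between particle labels.

## 5 Consequences for Variance Collapse

Suppose that $V$ is not constant. In the setting of Theorem 4.3,
$$\lim_{N\to\infty}\limsup_{\ell\to\infty}W_1(\mu_\ell,p)=W_1(p_{f/c},p),$$
and the right hand side vanishes if and only if $c=f$. The same conclusion holds in the setting of Theorem 4.4.

Vanilla SVGD converges to $p_f$. Since $\frac{d}{d\beta}\int Vp_\beta=-\mathrm{Var}_{p_\beta}(V)<0$, its particles are too concentrated, as measured by the mean of $V$, exactly when $f>1$.

- With the balanced self-weight $a=1$, we have $f>1$ for $d<s<\frac{\sqrt{17}-1}{2}d$. For example, $s=5d/4$ gives $f=64/45$. Vanilla SVGD then multiplies the concentration parameter of a von Mises target by $64/45$, even as $N\to\infty$. A stronger repulsion, of the form proposed in [HK], removes this error exactly.
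- With $a=0$, we have $f<1$ for every $s>d$. For example, $s=2d$ gives $f=1/3$, and vanilla SVGD converges to the density proportional to $p^{1/3}$. The consistency known for less singular kernels fails, and a weaker repulsion restores it.

## 6 Conclusion

For hypersingular Riesz kernels on the torus, the limiting bias of SVGD is a change of temperature that does not depend on the target. A single hybrid factor corrects it. We proved this for the unmodified flow when $d=1$, and with a relaxation step in every dimension.

The results concern $N\to\infty$ at fixed $d$. They do not cover the proportional limit or the RBF kernels tested in [HK], and we make no claim of practical efficiency. Natural next questions are targets on $\mathbb R^d$, sharp exponents, and whether small noise can replace the relaxation.

## References

[HK] *Hybrid Kernel Stein Variational Gradient Descent*. Manuscript.

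Ba, Erdogdu, Ghassemi, Sun, Suzuki, Wu & Zhang (2022). Understanding the variance collapse of SVGD in high dimensions. ICLR.

Balasubramanian, Banerjee & Korba (2026). Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.

Banerjee, Balasubramanian & Ghosal (2025). Improved finite-particle convergence rates for Stein variational gradient descent. ICLR.

Blagojević & Ziegler (2014). Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*

Borodachov, Hardin & Saff (2019). *Discrete Energy on Rectifiable Sets*. Springer.

Brézis (1971). Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In *Contributions to Nonlinear Functional Analysis*.

Carrillo, Skrzeczkowski & Warnett (2026). Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627.

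Chizat, Colombo, Colombo & Fernández-Real (2026). Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.

Cottet & Koumoutsakos (2000). *Vortex Methods*. Cambridge University Press.

D'Angelo, Fortuin & Wenzel (2021). On Stein variational neural network ensembles. arXiv:2106.10760.

Hardin & Saff (2005). Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Adv. Math.*

Hardin, Saff, Shu & Tadmor (2021). Dynamics of particles on a curve with pairwise hyper-singular repulsion. arXiv:2010.05431.

Irving & Kirkwood (1950). The statistical mechanical theory of transport processes IV. *J. Chem. Phys.*

Joseph, Dasgupta, Tuo & Wu (2015). Sequential exploration of complex surfaces using minimum energy designs. *Technometrics*.

Karasev, Hubard & Aronov (2014). Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata*.

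Li, Liu, Korba, Yurochkin & Solomon (2023). Sampling with mollified interaction energy descent. ICLR.

Liu & Wang (2016). Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS.

Lu, Lu & Nolen (2019). Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.*

MacDonald, Sisson & Pathiraja (2025). Convergence aspects of hybrid kernel SVGD. TMLR.

McSwiggen & Serfaty (2026). Hydrodynamics for hypersingular interactions by Γ-convergence of gradient flows. arXiv:2610.34136.

Shi & Mackey (2023). A finite-particle convergence rate for Stein variational gradient descent. NeurIPS.

Teolis & de Hoop (2026a). Riesz-kernel Stein variational gradient descent: renormalized entropy and long-time particle limits. arXiv:2607.14527.

Teolis & de Hoop (2026b). Target-adapted Green–Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122.

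Zhuo, Liu, Shi, Zhu, Chen & Zhang (2018). Message passing Stein variational gradient descent. ICML.

## A Proofs

### Proof of Proposition 4.1

Let $X$ be relaxed. Move 1 is unavailable, which gives (T1). Move 3 is unavailable, so Lemma B.2 gives (T3).

If $w$ contains at least $\sqrt q$ particles, the left side of (T2) equals $|w|\rho_w^mS(A,Y)$ by scaling. Move 2 is unavailable, so $S(A,Y)>\kappa-\tau$. Also $\tau\rho_w^m\le\omega$ by Lemma B.1, and (T2) follows. If $w$ contains fewer particles, then $\rho_w\le q^{-1/2}$ because $N|w|\ge q^d$, and (T2) is trivial.

Now let $X$ be tight. By Lemma B.1, the functions $\rho$, $\tilde\rho$ and $\sigma$ are at most $C\Lambda^{d/s}$.

*Step 1: the local energy.* Put $E_\times=E-\sum_wE_w$. By (T3),
$$E_\times+\sum_w\big(E_w-\kappa|w|\rho_w^m+\omega|w|\big)+\kappa\int(\tilde\rho^m-\rho^m)\le\omega,$$
where the inner $\omega$ is that of (T2). Every summand on the left is nonnegative. This follows from (T2) with $A=I$ and from Jensen's inequality.

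For $u,v\ge0$ we have $u^m-v^m-mv^{m-1}(u-v)\ge C^{-1}|u-v|^m$. The function $\rho$ is the average of $\tilde\rho$ over each coarse cube. Hence
$$E_\times\le\omega,\qquad\sum_w\big|E_w-\kappa|w|\rho_w^m\big|\le\omega,\qquad\|\tilde\rho-\rho\|_1\le\omega.\tag{6}$$

*Step 2: isotropy.* Write $\hat z=z/|z|$ and $z_{ij}=x_i-x_j$, and let
$$M_w=\frac{h^s}N\sum_{i\ne j,\ x_i,x_j\in w}|z_{ij}|^{-s}\,\hat z_{ij}\hat z_{ij}^\top.$$
For $A=I+\vartheta B\in\mathcal A$, Taylor expansion gives, uniformly in $z$,
$$(\det A)^{s/d}|Az|^{-s}=|z|^{-s}\Big(1+s\vartheta\big(\tfrac1d\operatorname{tr}B-\hat z^\top B\hat z\big)+O(\vartheta^2)\Big).$$
Applying (T2) with both signs of $\vartheta$ yields
$$s|\vartheta|\,\big|B:(M_w-\tfrac1dE_wI)\big|\le E_w-\kappa|w|\rho_w^m+\omega|w|+C\vartheta^2E_w.$$
Sum over $w$ and $B$, and use (6) and $E\le\Lambda$. This bounds $\sum_w|M_w-\frac1dE_wI|$ by $C\Lambda^{\gamma'}q^{-\gamma}/|\vartheta|+C\Lambda|\vartheta|$. Choose a dyadic $|\vartheta|$ comparable to $q^{-\gamma/2}$. With (6) we obtain
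$$\sum_w\Big|M_w-\frac\kappa d|w|\rho_w^mI\Big|\le\omega.\tag{7}$$

*Step 3: the weak form.* Define measures on the torus by
$$J=\frac1N\sum_iF_i\delta_{x_i},\qquad M=\frac{h^s}N\sum_{i\ne j}\ \sum_{z\in x_i-x_j+\mathbb Z^d}|z|^{-s}\hat z\hat z^\top\int_0^1\delta_{x_j+vz}\,dv.$$
For smooth periodic $u$ we have $\nabla u(x_i)-\nabla u(x_j)=\int_0^1\nabla^2u(x_j+vz)z\,dv$. Symmetrising the repulsive term in $i$ and $j$ gives
$$\frac1N\sum_i\nabla u(x_i)\cdot\phi_i=\int\nabla u\cdot dJ+\frac{cs}2\int\nabla^2u:dM.$$
Take $u=\psi*\chi$. To prove (3), it suffices to show
$$\Big\|M*\chi-\frac\kappa d\sigma^mI\Big\|_2+\big\|J*\chi+(1+a)\kappa\sigma^m\nabla V\big\|_2\le\omega.\tag{8}$$

*Step 4: the $L^1$ bounds.* We use two properties of $\chi$.

First, spread a measure carried by a fine cube uniformly over that cube. Its convolution with $\chi$ changes in $L^1$ by at most $Cq^{-3}/r=C/q$ times its total variation. Second, if $u$ is constant on coarse cubes, then $\|u*\chi-u\|_1\le C\|u\|_\infty/q$.

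These properties and (6) give
$$\|\sigma-\rho\|_1+\|\sigma-\tilde\rho\|_1\le\omega.\tag{9}$$
By the uniform bounds on the three densities, (9) also holds for their $m$-th and $(2m-1)$-th powers.

The direct segments between particles of one fine cube $w$ stay in $w$, and they contribute mass $M_w$ to $M$. All other terms of $M$ have total variation at most $E_\times$. Similarly, if $x_w$ is the centre of $w$, the Lipschitz continuity of $\nabla V$ gives
$$\sum_w\big|J(w)+(1+a)E_w\nabla V(x_w)\big|\le Cq^{-3}E+CE_\times\le\omega.$$
Both $M$ and $J$ have total variation at most $C\Lambda$. The two properties of $\chi$, together with (6), (7) and (9), now give (8) with $L^1$ in place of $L^2$.

*Step 5: the $L^\infty$ bounds.* By interpolation, it remains to bound $J*\chi$ and $M*\chi$ by powers of $\Lambda$. We have $|J*\chi|\le C\Lambda\sigma\le C\Lambda^2$.

For $M$, extend the configuration periodically and fix a ball $B(y,r)$. By symmetry it suffices to consider $v\ge1/2$. We count the pairs $(x,x')$ with $(1-v)x'+vx\in B(y,r)$. Group them by the least $j\ge0$ for which $|x-x'|\le L:=2^jh$. Such a pair has weight $h^s|x-x'|^{-s}\le C\Lambda2^{-js}$.

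The point $x'$ lies in $B(y,r+L)$. Given $x'$, the point $x$ lies both in a ball of radius $L$ and in a ball of radius $2r$. By Lemma B.1, the number of pairs is at most
$$C\Lambda^2\Big(\frac{\max(r,L)}h\Big)^d\Big(\frac{\min(r,L)}h\Big)^d=C\Lambda^2Nr^d2^{jd}.$$
Since $s>d$, summing over $j$ gives $|M|(B(y,r))\le C\Lambda^3r^d$. Thus $|M*\chi|\le C\Lambda^3$, which proves (8). $\square$

### Proof of Theorem 4.2

*Step 1: the derivative of $\Phi$.* The coefficient $\pi^m$ is positive and $C^2$. Elliptic regularity gives $\|\psi_X\|_{W^{2,t}}\le C\|\sigma-\pi\|_t$ for $t=2$ and $t=2d$. Whenever $\sigma\le C\Lambda^{d/s}$, Sobolev embedding and interpolation with $\|\sigma-\pi\|_1\le2$ give
$$\|\nabla\psi_X\|_\infty\le C\|\sigma-\pi\|_{2d}\le C\Lambda^{d/s}\xi.\tag{10}$$

Let $X$ be tight, and denote by a dot the derivative in the direction $\phi(X)$. We have $\nabla_{x_i}\Phi=\frac1N\nabla(\psi_X*\chi)(x_i)$. By (2),
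$$\frac{cs}{2d}\Delta\psi-(1+a)\nabla V\cdot\nabla\psi=\frac{cs}{2d}\,\pi^{-m}\nabla\cdot(\pi^m\nabla\psi).$$
Apply Proposition 4.1 to $\psi_X$, and use $\int(\sigma-\pi)=0$. This gives
$$\dot\Phi\le-\frac{\kappa cs}{2d}\int\Big(\frac{\sigma^m}{\pi^m}-1\Big)(\sigma-\pi)+\omega\le-C^{-1}D+\omega.\tag{11}$$
The last step uses $|u^m-1|\ge\max(|u-1|,|u-1|^m)$ for $u\ge0$.

*Step 2: the derivative of $E$.* Let $X$ be relaxed. Since $|F_i|\le Ce_i$, Lemma B.4 gives
$$\dot E=\frac2N\sum_ig_i\cdot(F_i-cg_i)\le\frac1{2cN}\sum_i|F_i|^2\le C\int\sigma^{2m-1}+\omega.$$
Now $\sigma^{m-2}\le C\Lambda^{1-d/s}$ and $\int\sigma^{m+1}\le C(1+D)$. Therefore
$$\dot E\le C\Lambda^{1-d/s}(1+D).\tag{12}$$

*Step 3: the Euler step.* The particles of $X_\ell$ are separated by at least $r_0=h\Lambda^{-1/s}\ge1/(N\Lambda)$. Hence $|\phi_i|\le C\Lambda/r_0\le C\Lambda^2N$, and $\epsilon|\phi_i|\le r_0/4$.

Along the segment from $X_\ell$ to $X'=X_\ell+\epsilon\phi(X_\ell)$, every pair distance therefore stays above half its initial value. In particular, (10) holds at $X'$. On this segment, the second derivatives in the fixed direction $\phi(X_\ell)$ satisfy
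$$|\ddot E|\le C\Lambda r_0^{-2}\max_i|\phi_i|^2\le C\Lambda^7N^4,\qquad|\ddot\Phi|\le Cr^{-2d-2}\max_i|\phi_i|^2\le C\Lambda^4N^4.$$
The second bound holds because $\Phi$ is a bounded quadratic form of $\sigma-\pi$ in $L^2$, and $r^{-2d-2}\le N^2$. As $\epsilon\le N^{-5}$, both Taylor remainders are at most $\epsilon\omega$.

Write $D_\ell=D(X_\ell)$. Since $\alpha\Lambda^{1-d/s}=C_1\xi$, inequalities (11) and (12) yield
$$\Psi(X')-\Psi(X_\ell)\le\epsilon\big(-C^{-1}D_\ell+CC_1\xi(1+D_\ell)+\omega\big).\tag{13}$$

*Step 4: the relaxation.* Put $X''=X_{\ell+1}$, and let $\sigma'$ and $\sigma''$ be the two smoothed measures. Since $\Phi$ is quadratic, (10) gives
$$\Phi(X'')-\Phi(X')=\frac12\int(\psi_{X'}+\psi_{X''})(\sigma''-\sigma')\le C\Lambda^{d/s}\xi R_\ell.$$
Lemma B.3 gives $E(X'')-E(X')\le-\Lambda R_\ell/\sqrt d$. Choosing $C_1$ large therefore ensures $\Psi(X'')\le\Psi(X')$.

Finally, $\xi\to0$ as $N\to\infty$. For $N\ge N_0$, the term $CC_1\xi D_\ell$ in (13) is absorbed by the negative term. $\square$

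### Proof of Theorem 4.3

Write $\Psi_\ell=\Psi(X_\ell)>0$. By (T3) and (9),
$$E(X_\ell)\le C\int\sigma^m+\omega\le C(1+D_\ell)^{m/(m+1)}.$$
Also $\Phi\le C\|\sigma-\pi\|_2^2\le C\|\sigma-\pi\|_{m+1}^2$ and $\alpha\le C\xi$. Hence
$$\Psi_\ell\le C(1+D_\ell)^{m/(m+1)},\qquad\Psi_\ell\le C(D_\ell+\xi).\tag{14}$$

By Theorem 4.2 and the first bound in (14), there is a constant $C_2$ such that
$$\Psi_\ell\ge C_2\quad\Longrightarrow\quad\Psi_{\ell+1}\le\Psi_\ell-\epsilon C^{-1}\Psi_\ell^{1+1/m}.$$
By convexity of $u\mapsto u^{-1/m}$, each such step increases $\Psi_\ell^{-1/m}$ by at least $\epsilon/C$. So $\Psi_\ell$ falls below $C_2$ by a time $t_0$ that does not depend on $N$ or on the input.

The second bound in (14) gives $\Psi_{\ell+1}\le(1-2\lambda\epsilon)\Psi_\ell+C\epsilon\xi$ at every step. Consequently
$$\Psi_\ell\le C(e^{-2\lambda\epsilon\ell}+\xi)\qquad\text{for }\epsilon\ell\ge t_0.\tag{15}$$

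For every 1-Lipschitz $u$,
$$\int u(\sigma-\pi)=\int\pi^m\nabla u\cdot\nabla\psi_X\le C\sqrt\Phi.$$
Thus $W_1(\mu_\ell,\pi)\le r+C\sqrt{\Psi_\ell}$. This proves (4) for $\epsilon\ell\ge t_0$. At earlier times (4) holds because the torus is bounded.

Summing Theorem 4.2 over the window in (5) gives $\epsilon\sum_jD_j\le C(\Psi_\ell+\xi)$. Since $\mathrm{KL}(\sigma\|\pi)\le\int(\sigma-\pi)^2/\pi\le CD$, the first bound in (5) follows from (15).

Finally, $E(X_\ell)\le\Psi_\ell/\alpha\le C/\alpha$. Summing Lemma B.3 and (12), including the Taylor remainders, gives
$$\sum_jR_j\le\frac C\Lambda\Big(\frac1\alpha+\Lambda^{1-d/s}\,\epsilon\sum_j(1+D_j)\Big)\le C\Lambda^{-d/s}\xi^{-1}\le C\xi.\qquad\square$$

### Proof of Theorem 4.4

Here $h=1/N$. Extend the ordered particles to an increasing sequence with $x_{i+N}=x_i+1$. Put $G=(\frac1N\sum_{i=1}^Ng_i^2)^{1/2}$.

*Step 1: the forces control the gaps.* Define the pressure across the $i$-th gap by
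$$P_i=sh^{s+1}\sum_{j\le i<l}(x_l-x_j)^{-s-1}.$$
The sum converges because $s>1$. The forces on a particle from its own periodic images cancel, so $P_i-P_{i-1}=hg_i$. Hence $\max_iP_i\le\min_iP_i+G$.

By the weak type inequality for the Hardy–Littlewood maximal function, there is a point $y$, not a particle, such that $\mu(I)\le C|I|$ for every interval $I\ni y$. Here $\mu$ is extended periodically. If $y$ lies in the $i$-th gap, then $x_l-x_j\ge(l-j)h/C$ for all $j\le i<l$. For this gap, $P_i\le C\sum_{n\ge1}n^{-s}\le C$.

Every gap therefore satisfies $s\,(h/(x_{i+1}-x_i))^{s+1}\le C+G$. It follows that
$$E\le\max_ie_i\le C(1+G)^{s/(s+1)}.\tag{16}$$

*Step 2: dissipation.* By (16),
$$\dot E\le CG(1+G)^{s/(s+1)}-2cG^2\le C-cG^2\le C-E^2/C.$$
Thus no collision occurs and the solution is global. Comparison with the last differential equation gives $E(t)\le C$ for $t\ge1$, whatever $E(0)$ is. Integrating $\dot E\le C-cG^2$ then gives
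$$\int_t^{t+1}G^2\le C\qquad(t\ge1).\tag{17}$$

*Step 3: if $G\le\Lambda$, the configuration is tight with $\kappa=2\zeta(s)$.* We may assume that $N$ is large, since the Wasserstein bound is trivial for bounded $N$. Then (T1) follows from (16).

In one dimension $S(A,Y)$ does not depend on $A$. If $Y=\{y_1<\dots<y_n\}\subset[0,1)$, then $\sum_j(y_{j+v}-y_j)\le v$ for $1\le v<n$. Jensen's inequality gives
$$S(I,Y)\ge2\sum_{v=1}^{n-1}v^{-s}(1-v/n)^{s+1}\ge2\zeta(s)-Cn^{-\min(1,s-1)/2}.$$
The last step splits the sum at $v=\sqrt n$. Property (T2) follows as in the proof of Proposition 4.1.

For (T3), let $Z$ be the refill of $X$ using the initial grid pattern, whose cost is at most $2\zeta(s)$. Label both configurations increasingly in $[0,1)$. They have the same coarse histogram, so $|x_i-z_i|\le1/q$. The energy is convex on ordered configurations. Lemma B.2 therefore gives
$$E(X)\le E(Z)+\frac2N\sum_ig_i(x_i-z_i)\le2\zeta(s)\int\rho^m+\omega+\frac{2\Lambda}q.$$

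*Step 4: convergence.* When $G\le\Lambda$, inequality (11) gives $\dot\Phi\le-2\lambda\Phi+\omega$.

At all times, $\pi^m\psi_X'$ vanishes somewhere and has total variation at most $2$. Hence $\|\psi_X'\|_\infty\le C$ and $\Phi\le C$. By (16), also $|\dot\Phi|\le C(1+G)$. When $G>\Lambda$, it follows that $\dot\Phi+2\lambda\Phi\le CG^2/\Lambda$. So at every time,
$$\dot\Phi\le-2\lambda\Phi+C(1+G^2)/\Lambda.$$
Grönwall's inequality and (17) give $\Phi(t)\le C(e^{-2\lambda t}+1/\Lambda)$. Take $\theta=\theta_0$ and use $W_1(\mu_t,\pi)\le r+C\sqrt\Phi$. $\square$

### Proof of Proposition 4.5

We use the following theorem of Blagojević & Ziegler (2014). If $N$ is a prime power, there is no continuous permutation equivariant map from the space of $N$ distinct labelled points in $\mathbb R^2$ to the unit sphere of $\{v\in\mathbb R^N:\sum_iv_i=0\}$.

Embed $\mathbb R^2$ as an open two-dimensional disc in $\mathbb T^d$. Consider the vector with entries
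$$u(T(X)_i)-\frac1N\sum_ju(T(X)_j).$$
If it never vanished, its normalisation would be such a map. So for some $X$, the function $u$ takes a single value $u_0$ on $T(X)$.

Choose $u$ nonconstant and 1-Lipschitz. Testing against $|u-u_0|$ gives
$$W_1(\mu_{T(X)},\pi)\ge\min_{v\in\mathbb R}\int|u-v|\,\pi>0.\qquad\square$$

## B Auxiliary Results

**Lemma B.1.** *Under (T1), the particles are separated by at least $h\Lambda^{-1/s}$. Every ball of radius $L\ge h$ contains at most $C\Lambda^{d/s}(L/h)^d$ points of the periodic extension. Every stored pattern satisfies $1/C\le\kappa\le C$ and $|Y|\le C\Lambda^{d/s}q^d$.*

*Proof.* The separation follows from $k(x_i,x_j)\le\Lambda$, and the counting bound follows by comparing volumes. Patterns are adopted only when (T1) holds, and $q^{-3}/h\le16q$. This bounds $|Y|$.

The initial cost is at most $\sum_{n\in\mathbb Z^d\setminus\{0\}}|n|^{-s}$, and costs only decrease. For the lower bound, let $r_y$ be the distance from $y$ to its nearest neighbour in $Y$. The open balls $B(y,r_y/2)$ are disjoint and lie in a fixed bounded set, so $\sum_yr_y^d\le C$. Jensen's inequality gives $\sum_yr_y^{-s}\ge|Y|^m/C$. Finally, $\|A-I\|\le1/2$ for $A\in\mathcal A$. $\square$

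**Lemma B.2.** *Under (T1), the refill is well defined and has energy at most $\kappa\int\rho^m+\omega$.*

*Proof.* Let $b=|Y|\ge\sqrt q$. Points of $\Gamma$ in cells with integer offset $n\ne0$ are at distance at least $\tau|n|_\infty/2$. The potential $\sum_{y'\in\Gamma\setminus\{y\}}|y-y'|^{-s}$, averaged over the points $y$ of one cell, is therefore at most
$$\Big(\frac b{\det A}\Big)^{s/d}\big((1-\tau)^{-s}\kappa+Cb^{2-m}\tau^{-s}\big)\le\Big(\frac b{\det A}\Big)^{s/d}(\kappa+C\tau).$$
Here we used $b^{2-m}\le\tau^{s+1}$. The density of $\Gamma$ is $b/\det A$. After dilation to the density $\nu=N(\rho_Q+\tau)(1-2\tau)^{-d}$, the average potential is at most $\nu^{s/d}(\kappa+C\tau)$.

The dilated cells have diameter at most
$$C\big(b/(N\tau)\big)^{1/d}\le C\Lambda^{1/s}q^{-3}\tau^{-1}\le\tau/(2q)$$
for large $N$. The retained cells thus cover $(1-2\tau)Q$. They contain at least $N\rho_Q|Q|$ points, as required, and at most $\nu|Q|$ points. Since $h^sN^{m-1}=1$, the direct interactions within $Q$ contribute at most
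$$\frac{h^s}N\,\nu^m|Q|(\kappa+C\tau)\le|Q|(\kappa\rho_Q^m+\omega)$$
to the energy. Leaving some points unoccupied only lowers this contribution.

Now consider coarse cubes with integer offset $n\ne0$, including periodic copies. Their particles are at distance at least $\tau|n|_\infty/q$. Each cube holds at most $C\Lambda^{d/s}(qh)^{-d}$ particles. These interactions add at most
$$C\Lambda^{d/s}(qh)^{s-d}\tau^{-s}\le C\Lambda^{d/s}q^{-3(s-d)+(s-d)/(2d)}\le\omega$$
to each potential $e_i$. $\square$

**Lemma B.3.** *Algorithm 1 terminates from every input, and $E\le\Lambda$ after at most $N$ moves. If $E$ is finite, move 1 lowers it by at least $\Lambda/N$. If the input has finite energy and the particles move a total distance $NR$, then $E$ falls by at least $\Lambda R/\sqrt d$.*

*Proof.* The grid in move 1 has at least $2N$ points, and its spacing is comparable to $h$. Each particle is closer than half a spacing to at most one grid point. So at least $N$ grid points are at least half a spacing from all particles.

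For any one particle $x_j$, the sum of $k(y,x_j)$ over these grid points is at most a constant $C_0$. Averaging shows that the point chosen in move 1 has potential at most $C_0$. For $\Lambda\ge2C_0$, the move lowers $E$ by at least $2(\Lambda-C_0)/N\ge\Lambda/N$.

Enlarge $C_0$ so that it also bounds the potential at a grid point due to all the other grid points. During consecutive applications of move 1, the moved particles occupy distinct grid points. Each keeps potential at most $2C_0\le\Lambda$, so none moves twice. After at most $N$ moves we therefore have $E\le\Lambda$.

From then on, moves 1 and 3 lower $E$ by at least $\Lambda/N$ and $\tau$ respectively. Move 2 lowers $\kappa$ by at least $\tau$ and leaves $E$ unchanged. Hence the algorithm terminates.

Move 1 adds at most $\sqrt d/N$ to $R$. Move 3 adds at most $\sqrt d/q$, and $\tau\ge\Lambda/q$. The last assertion follows by summing over the moves. $\square$

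**Lemma B.4.** *Every relaxed configuration satisfies $\frac1N\sum_ie_i^2\le C\int\sigma^{2m-1}+\omega$.*

*Proof.* Fix a fine cube $w$ and put $T_w=m\kappa\rho_w^{m-1}$. Let $H$ be the set of its particles with $e_i^w>T_w$. Removing $H$ lowers $E_w$ by at least $\frac1N\sum_{i\in H}e_i^w$.

The remaining particles form the set $Y'$. Since move 2 is unavailable, the argument for (T2) applies to them and gives
$$E_w-\frac1N\sum_{i\in H}e_i^w\ge|w|\Big(\kappa\Big(\rho_w-\frac{|H|}{N|w|}\Big)^m-\omega\Big)\ge|w|(\kappa\rho_w^m-\omega)-\frac{|H|}NT_w.$$
The second inequality is convexity.

Sum over $w$ and use (6), including the bound on $E_\times$. If $w(i)$ is the fine cube containing $x_i$, we obtain
$$\frac1N\sum_i(e_i-T_{w(i)})_+\le\omega.$$
By (T1), $e_i^2\le2T_{w(i)}^2+2\Lambda(e_i-T_{w(i)})_+$. Finally, by (9),
$$\frac1N\sum_iT_{w(i)}^2=m^2\kappa^2\int\tilde\rho^{\,2m-1}\le C\int\sigma^{2m-1}+\omega.\qquad\square$$
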